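# How Many Periods Identify the Portal Hubs of a Social Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Portal nodes are the users with nonzero influential power in a network autoregression. Their screening theory asks the number of periods $T$ to diverge with the network size $N$. We determine how many periods are needed when the portal nodes are hubs. Suppose there are at most $s$ of them, each with power bounded away from zero and with a column of the row-normalized adjacency matrix of squared norm at least $N^\zeta$, where $0<\zeta<1$. For fixed $s$, consistent identification uniformly over networks is possible if and only if $T>s/\zeta$. For $1\le T\le s/\zeta$, the smallest worst-case size of a sure screening set is $N^{\rho+o(1)}$, where $\rho=\frac12\min\{1-\zeta,\,s-\zeta T\}$. If $s=N^{\alpha+o(1)}$ diverges and $\alpha<(1-\zeta)/2$, the sharp threshold for $T/s$ is $(1-\alpha)/(\alpha+\zeta)$. The positive results assume i.i.d. centered sub-Gaussian covariates and errors, with a bounded error density. The matching lower bounds hold for Gaussian data. None of these results needs an eigenvalue or stability condition.

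**KEY WORDS:** Network Autoregression; Portal Nodes; Short Panel; Sure Screening; Sharp Threshold.

## 1. INTRODUCTION

A social media platform can observe millions of users, but the interval over which their links and influence stay fixed may be short. A company looking for its influential users therefore has a very wide panel with few periods. It needs to know what can be learned from such a panel, and what one more period would add.

Several models allow influence to vary across users. Zhu et al. (2019) give each node its own influential power and call the nodes with nonzero power *portal nodes*. They describe the signal by an exponent $\zeta$, which their Proposition 2 ties to a weighted follower count of order $N^\zeta$. Their screening theorem takes $T$ to grow faster than $N^{2-2\zeta}\log N$, and its bound on the screened set has order at least $N^{1-\zeta}$. Other authors use a single cross-section. Peng (2019) proposes a two-stage Lasso, under a condition that excludes influential nodes with identical or linearly dependent follower sets. Ma et al. (2024) use forward selection. Wu et al. (2022) reduce the dimension by writing influence as a function of nodal attributes.

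The range between one period and a diverging number of periods matters when popular accounts share their followers. The behavior of an audience then shows that some account is moving it, but not which one. The accounts can be separated only by comparing their activity over time, and in a short panel many wrong combinations of accounts fit by chance. We ask how many periods remove these chance fits on every network.

For at most $s$ portal hubs with powers bounded away from zero, and under the distributional conditions of Section 2, the answer is $\lfloor s/\zeta\rfloor+1$. This number does not depend on $N$. It comes from row normalization. A user who follows many accounts gives little weight to each, so only $O(N^{(1-\zeta)/2})$ hubs can share one audience. We also find the optimal screening exponent for every shorter panel, and the sharp threshold when $s$ diverges. Under a further stability condition, ordinary least squares gives valid inference after screening with $T$ fixed.

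On the least favorable network, our problem becomes sparse regression with a Gaussian design. Support recovery in that model is studied by Wainwright (2009) and Rahnama Rad (2011). Reeves et al. (2019) obtain a sharp threshold for binary coefficients, and our threshold for diverging $s$ equals their expression plus $s$. Our lower bounds use the change of measure and moment methods of this literature. The main new step is to show that no network is harder, whatever the overlap of audiences and the feedback among portal nodes. For this we borrow a residual constraint from Candès and Tao (2007) and the net and small ball technique of Rudelson and Vershynin (2009, 2015).

Section 2 presents the screening procedure and its optimality. Section 3 treats estimation after screening, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. SCREENING IN SHORT PANELS

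### 2.1. Model and Notations

Let $A=(a_{ij})\in\{0,1\}^{N\times N}$ be a known adjacency matrix, where $a_{ij}=1$ means that $i$ follows $j$. Assume $a_{ii}=0$ and $n_i=\sum_ja_{ij}\ge1$, and let $W=(w_{ij})$ with $w_{ij}=a_{ij}/n_i$. We observe $Y_t\in\mathbb R^N$ and $Z_t=(Z_{1t},\dots,Z_{Nt})^\top\in\mathbb R^{N\times p}$ from the model of Zhu et al. (2019),
$$Y_t=WDY_t+Z_t\gamma+\mathcal E_t,\qquad t=1,\dots,T. \tag{2.1}$$
Here $D=\mathrm{diag}(d)$ holds the influential powers and $\mathcal E_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$. The portal set is $\mathcal M=\{j:d_j\ne0\}$. Write $S=I-WD$ and $L=\log N$.

Let $W_k$ be the $k$th column of $W$, and call $F_k=\{i:a_{ik}=1\}$ the *audience* of $k$. Give a set of nodes $B$ the weight $\nu(B)=\sum_{i\in B}n_i^{-2}$, so that $W_k^\top W_l=\nu(F_k\cap F_l)$. Fix $0<\zeta<1$. The *hubs* are
$$\mathcal H=\{k:\|W_k\|^2\ge N^\zeta\}.$$
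Since $\sum_k\|W_k\|^2\le N$, there are at most $N^{1-\zeta}$ hubs.

For a hub $k$, put $v_k=W_k/\|W_k\|$. The numbers $v_k^\top W_l$ are nonnegative, and their sum over $l$ is $v_k^\top\mathbf 1\le\sqrt N$. Hence
$$\#\{l:v_k^\top W_l\ge x\}\le\sqrt N/x\qquad\text{for all }x>0. \tag{2.2}$$

### 2.2. A Two-Step Screening Procedure

The procedure takes as input $\zeta$ and an upper bound $s\ge1$ on $|\mathcal M|$. It begins by regressing the first cross-section on the columns of $W$:
$$(\tilde b,\tilde\gamma)\in\arg\min\big\{\|Y_1-Wb-Z_1g\|^2:\ \|b\|_0\le s,\ g\in\mathbb R^p\big\},\qquad \tilde f=A\tilde b. \tag{2.3}$$
Thus $\tilde f_i$ estimates $\sum_ja_{ij}d_jY_{j1}$, which depends on $i$ only through the portal nodes that $i$ follows.

**Step 1 (Audience).** Let $\widehat{\mathcal A}$ consist of the hubs $k$ for which some set $B$ with $\nu(B)\le L^4$ satisfies
$$|\tilde f_i-\tilde f_{i'}|\ge 1/(2L)\qquad\text{for all } i\in F_k\setminus B,\ \ i'\notin F_k\cup B. \tag{2.4}$$

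**Step 2 (Timing).** Call $\delta\in\mathbb R^N$ *admissible* if it has at most $s$ nonzero entries, all at hubs and all of absolute value at least $1/L$, and if
$$\max_{k\in\mathcal H,\ t\le T}\big|v_k^\top\{Y_t-W\mathrm{diag}(\delta)Y_t-Z_t\tilde\gamma\}\big|\le L. \tag{2.5}$$
The screened set $\widehat{\mathcal M}$ is the union of the supports of all admissible vectors supported in $\widehat{\mathcal A}$.

**Remark 1.** For fixed $s$ and $T$, the procedure takes polynomial time. The vector $\tilde f$ has at most $2^s$ distinct values, and $B$ in (2.4) may be taken to be a union of the cells formed by its level sets and $F_k$. For a given support and sign pattern, admissibility is a linear feasibility problem.

### 2.3. Screening Consistency and Screening Size

We use two conditions.

**(C1)** (DISTRIBUTION) The $\varepsilon_{it}$ are i.i.d., centered and sub-Gaussian, with variance $\sigma^2$ and a bounded density. The $Z_{it}$ are i.i.d., centered and sub-Gaussian, with a nonsingular covariance matrix, and are independent of the errors. These laws and $\gamma$ do not depend on $N$.

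**(C2)** (PORTAL HUBS) The matrix $S$ is invertible, $|\mathcal M|\le s$, $\mathcal M\subset\mathcal H$, and $|d_j|\ge d_0$ for $j\in\mathcal M$, where $d_0>0$ is a constant.

All limits are taken as $N\to\infty$. The word *uniformly* means uniformly over the pairs $(A,d)$ that satisfy (C2). The powers may have either sign and be arbitrarily large, and $S$ may be arbitrarily close to singular.

**Remark 2.** Zhu et al. (2019) bound the eigenvalues of $\mathrm{cov}(Y_t)$ away from zero. That is impossible under (C2) when $\mathcal M\neq\emptyset$, because $(S^\top S)_{jj}=1+d_j^2\|W_j\|^2\to\infty$ for $j\in\mathcal M$. We keep their model and their follower exponent, but the two sets of assumptions are not nested.

Call a non-portal hub $k$ a *look-alike* if $\nu(F_k\triangle G)\le2L^4$ for some $G$ in the Boolean algebra generated by $\{F_j:j\in\mathcal M\}$. The set $\mathcal K$ of look-alikes is not random, and it is never large.

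**Proposition 1.** *Fix $s$. For all large $N$, every pair $(A,d)$ satisfying (C2) has*
$$|\mathcal K|\le 2^{2^s+1}\min\{N^{(1-\zeta)/2},\ \max\nolimits_in_i\}.$$

Define the screening exponent
$$\rho=\tfrac12\min\{1-\zeta,\ s-\zeta T\}. \tag{2.6}$$

**Theorem 1.** *Fix $s,T\ge1$ and assume (C1)–(C2). With probability tending to one uniformly,*
$$\mathcal M\subset\widehat{\mathcal M}\subset\mathcal M\cup\mathcal K,\qquad |\widehat{\mathcal M}\setminus\mathcal M|\le N^{\rho}L^{2T}, \tag{2.7}$$
*and, if $T>s$,*
$$|\widehat{\mathcal M}\setminus\mathcal M|\le|\mathcal K|^sN^{-\zeta(T-s)/2}L^{2T}. \tag{2.8}$$
*In particular, $P(\widehat{\mathcal M}=\mathcal M)\to1$ uniformly when $T>s/\zeta$.*

Appendix A.2 proves both statements. Informally, a wrong set of $s$ look-alikes can fit $s$ periods by adjusting its powers. It survives each further period with probability about $N^{-\zeta/2}$. There are $O(N^{s(1-\zeta)/2})$ such sets, so about $N^{(s-\zeta T)/2}$ of them remain in the worst case.

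### 2.4. Optimality

Let $m=\lfloor N^{(1-\zeta)/2}/2\rfloor$. In the *shared audience network*, each node $i>m$ follows exactly the nodes $1,\dots,m$, and each node $k\le m$ follows only node $N$. For large $N$, the nodes $k\le m$ are hubs, since $\|W_k\|^2=(N-m)/m^2$.

Draw $\mathcal M$ uniformly from the $s$-subsets of $\{1,\dots,m\}$, and draw its powers independently and uniformly from $[d_0,2d_0]$. Then $(WD)^2=0$, so (C2) holds. Let $\bar P$ be the joint law of $d$ and the data.

**Theorem 2.** *Fix $s,T\ge1$, and let the errors and covariates in (C1) be Gaussian. Let $\widetilde{\mathcal M}$ be any estimator, possibly using $\gamma$ and $\sigma$.*

*(a) If $T<s/\zeta$ and $h_N=o(N^\rho)$, then $\bar P(\widetilde{\mathcal M}\cap\mathcal M\ne\emptyset,\ |\widetilde{\mathcal M}|\le h_N)\to0$.*

*(b) If $T=s/\zeta$, then $\limsup\bar P(\widetilde{\mathcal M}=\mathcal M)<1$.*

The proof is in Appendix A.3. By (a), a set of smaller order than $N^\rho$ misses every portal node with probability tending to one. Taking $h_N=s$ and using Theorem 1 gives the exact threshold.

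**Corollary 1.** *Fix $s,T\ge1$ and assume (C1) with Gaussian laws. An estimator that equals $\mathcal M$ with probability tending to one, uniformly under (C2), exists if and only if $T>s/\zeta$.*

### 2.5. A Diverging Number of Portal Nodes

When $s$ diverges, Step 1 can be omitted. Let $\widehat{\mathcal M}^*$ be the union of the supports of all admissible vectors.

**Theorem 3.** *Assume (C1)–(C2). Let $s\to\infty$, $\log s/\log N\to\alpha\in[0,(1-\zeta)/2)$, and $T/s\to\beta\in(0,\infty)$. Put*
$$\beta^*=\frac{1-\alpha}{\alpha+\zeta}.$$

*(a) If $\beta>\beta^*$, then $P(\widehat{\mathcal M}^*=\mathcal M)\to1$ uniformly.*

*(b) If $\beta<\beta^*$ and the errors and covariates are Gaussian, then $\bar P(\widetilde{\mathcal M}=\mathcal M)\to0$ for every estimator $\widetilde{\mathcal M}$.*

Appendix A.4 contains the proof. The common follower condition (2.10) of Zhu et al. (2019) gives $|\mathcal M|^2N^\zeta=O(\|\sum_{j\in\mathcal M}W_j\|^2)=O(N)$. Hence Theorem 3 covers every sparsity exponent which that condition permits, except the endpoint.

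## 3. ESTIMATION AFTER SCREENING

The responses appear on both sides of (2.1), which in general makes least squares inconsistent. In our setting, however, the regressors $W_jY_{jt}$, $j\in\mathcal M$, depend only on the shocks of the portal nodes. The equations of those few nodes carry a vanishing share of the information. Lee (2002) finds a related phenomenon in the homogeneous model with uniformly small weights.

Let $\mathbb Y$, $\mathbb Z$ and $\mathcal E$ stack $Y_t$, $Z_t$ and $\mathcal E_t$ over $t$. Let $\mathbb X$ have $(i,t)$th row $(w_{ij}Y_{jt}:j\in\widehat{\mathcal M})$. Define
$$\hat d=(\mathbb X^\top\mathbb X)^{-1}\mathbb X^\top(\mathbb Y-\mathbb Z\tilde\gamma),\qquad \hat\sigma^2=N^{-1}\|Y_1-W\tilde b-Z_1\tilde\gamma\|^2.$$

**(C3)** (PORTAL STABILITY) We have $|\mathcal M|=s$, and the $s\times s$ submatrix $S_{\mathcal M\mathcal M}$ and its inverse have bounded norms.

**Theorem 4.** *Fix $s$ and $T>s/\zeta$, and assume (C1)–(C3). Then $\|\hat d-d_{\mathcal M}\|=O_p(N^{-\zeta/2})$ and*
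$$\hat\sigma^{-1}(\mathbb X^\top\mathbb X)^{1/2}(\hat d-d_{\mathcal M})\to_dN(0,I_s).$$

The statement is understood on the event $\widehat{\mathcal M}=\mathcal M$, and is proved in Appendix A.5. It holds even if all portal nodes have the same audience.

## 4. EXAMPLES

In the following examples, $s$ is fixed and (C1)–(C2) hold.

**Example 1.** (Distinct Audiences) If no hub is a look-alike, then (2.7) gives exact identification from one period. The audiences of the portal nodes themselves may coincide.

**Example 2.** (Small Out-Degrees) If $\max_in_i\le N^\chi$, then Proposition 1 and (2.8) give exact identification for $T>s(1+2\chi/\zeta)$. In particular, $s+1$ periods suffice when each user follows $N^{o(1)}$ accounts.

**Example 3.** (Arbitrary Network) Let $s=2$ and $\zeta=1/4$. Table 1 gives the optimal worst-case screening size for Gaussian data. The network alone leaves at most $N^{3/4}$ candidates. One period reduces this bound to its square root, and the next four do not improve the exponent. Nine periods identify the portal set, and eight do not.

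*Table 1: Optimal screening size for $s=2$ and $\zeta=1/4$, up to logarithmic factors.*

| $T$ | 1–5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|
| Size | $N^{3/8}$ | $N^{1/4}$ | $N^{1/8}$ | $1$, but not exact | exact |

## 5. CONCLUDING REMARKS

For portal hubs satisfying (C2), with data as in (C1) and Gaussian data for the lower bounds, we have obtained the following.

- For fixed $s$, identification on every network takes exactly $\lfloor s/\zeta\rfloor+1$ periods.
- With fewer periods, the optimal screening exponent is given by (2.6).
- For diverging $s=N^{\alpha+o(1)}$ with $\alpha<(1-\zeta)/2$, the threshold is $(1-\alpha)/(\alpha+\zeta)$ periods per portal node.

Several questions remain. First, the results do not cover portal nodes with few followers, or models with intercepts or lagged responses. Second, the procedure enumerates supports, so its cost is exponential in $s$. We do not know whether a polynomial time method attains the threshold of Theorem 3. Third, the powers of $\log N$ in the procedure were chosen to simplify the proofs. They would need calibration in practice, and we make no claim about performance at moderate $N$.

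## APPENDIX

Throughout, $N$ is large, and $c,C$ are positive constants that do not depend on $N$, $A$ or $d$. In Appendices A.1 and A.4 they do not depend on $s$ or $T$ either.

### A.1. Two Lemmas

Put $\xi_t=Z_t\gamma+\mathcal E_t$ and $\Xi=(\xi_1,\dots,\xi_T)$. The entries of $\Xi$ are i.i.d., centered and sub-Gaussian, with a bounded density. For $x\in\mathbb R^N$, let $u=(S^\top)^{-1}x$. Since $Y_t=S^{-1}\xi_t$ and $x=u-DW^\top u$,
$$x^\top Y_t=u^\top\xi_t,\qquad u_l=x_l\ \text{ for all } l\notin\mathcal M. \tag{A.1}$$

We use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if a random vector has independent coordinates with densities at most $K$, then its orthogonal projection on any $r$-dimensional subspace has density at most $(CK)^r$, with $C$ absolute. By the singular value decomposition, if a fixed $\Psi\in\mathbb R^{N\times r}$ has singular values $\sigma_1\ge\dots\ge\sigma_r>0$, then
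$$\Psi^\top\xi_t\ \text{ has density at most }\ C^r/(\sigma_1\cdots\sigma_r). \tag{A.2}$$

**Lemma 1.** *Assume (C1)–(C2), $s\le\sqrt N$ and $T\le N$. There is an event $\Omega_N$, with probability tending to one uniformly, on which:*

*(a) $\|W\tilde b-WDY_1\|^2+N\|\tilde\gamma-\gamma\|^2\le CsL$;*

*(b) the true vector $d$ is admissible;*

*(c) every submatrix of $\Xi$ with at most $2s$ rows has operator norm at most $L\sqrt{\max(s,T)}$.*

*Proof.* Let $P_V$ be the projection on the span of $\{W_k:k\in V\}$. There are at most $(N+1)^{2s}$ sets $V$ with $|V|\le2s$, and the unit sphere of each span has a $1/2$-net of size at most $5^{2s}$. Sub-Gaussian tails and a union bound give, with probability tending to one,
$$\max_{|V|\le2s}\big(\|P_V\mathcal E_1\|+\|P_VZ_1\|\big)\le C\sqrt{sL},\qquad \max_{k\in\mathcal H,\,t\le T}\big(|v_k^\top\mathcal E_t|+\|v_k^\top Z_t\|\big)\le C\sqrt L.$$
By Chebyshev's inequality, also $Z_1^\top Z_1\succeq cNI$ and $\|Z_1^\top\mathcal E_1\|\le\sqrt{NL}$ with probability tending to one.

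Set $x=W\tilde b-WDY_1$ and $g=\tilde\gamma-\gamma$. The vector $x$ lies in one of the spans above. The pair $(DY_1,\gamma)$ is feasible in (2.3), so
$$\|x+Z_1g\|^2\le2\mathcal E_1^\top(x+Z_1g)\le C\sqrt{sL}\,(\|x\|+\sqrt N\|g\|).$$
The left side is at least $\|x\|^2+cN\|g\|^2-C\sqrt{sL}\|x\|\|g\|$. As $sL=o(N)$, this proves (a).

At $\delta=d$, the residual in (2.5) is $\mathcal E_t-Z_tg$. The maximum in (2.5) is then at most $C\sqrt L\le L$. Together with (C2), this proves (b).

Finally, $1/4$-nets in dimensions $2s$ and $T$, with a union bound over sets of rows, bound the norms in (c) by $C\sqrt{T+sL}$ with probability tending to one. ∎

Given hubs $k_1,\dots,k_r$, let $\Psi(\delta)$ be the $N\times r$ matrix whose $a$th column is
$$(S^\top)^{-1}\mathrm{diag}(\delta-d)W^\top v_{k_a}.$$
This matrix is nonrandom and affine in $\delta$. By (A.1),
$$\Psi(\delta)_{la}=\delta_l\,v_{k_a}^\top W_l\qquad\text{for } l\notin\mathcal M. \tag{A.3}$$
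Thus the feedback among portal nodes does not affect the rows of non-portal nodes.

**Lemma 2.** *In the setting of Lemma 1, let $T>s$. Fix a set $U$ with $|U|\le s$, hubs $k_1,\dots,k_r$, and $R\ge1$. The probability that $\Omega_N$ occurs and that some admissible $\delta$ supported in $U$ has $\sigma_r(\Psi(\delta))\ge R$ is at most*
$$(CL)^{rT}R^{\,s-rT},$$
*where $C$ may depend on $r$.*

*Proof.* On $\Omega_N$, the vector $d$ satisfies (2.5). If $\delta$ does too, then each entry $v_{k_a}^\top W\mathrm{diag}(\delta-d)Y_t$ of $\Psi(\delta)^\top\Xi$ is at most $2L$ in absolute value. Hence $\|\Psi(\delta)^\top\Xi\|_F\le2L\sqrt{rT}$.

For $\Lambda\in\{R,2R,4R,\dots\}$, let $\mathcal S_\Lambda$ be the set of matrices $\Psi(\delta)$ with $\delta$ supported in $U$, $\sigma_r\ge R$ and $\Lambda\le\sigma_1<2\Lambda$. This nonrandom set lies in an affine space of dimension at most $s$, and in a Frobenius ball of radius $2\Lambda\sqrt r$. It therefore contains a $1$-net of size at most $(5\Lambda\sqrt r)^s$.

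By (A.3), all these matrices vanish outside the rows in $U\cup\mathcal M$. Suppose that $\delta$ is admissible and $\Psi(\delta)\in\mathcal S_\Lambda$. By Lemma 1(c), a nearest net point $\Psi_0$ then satisfies
$$\|\Psi_0^\top\Xi\|_F\le3L\sqrt{rT}.$$
A ball of this radius in $\mathbb R^{rT}$ has volume at most $(CL)^{rT}$. By (A.2) and independence over $t$, the density of $\Psi_0^\top\Xi$ is at most $\{C^r/(\Lambda R^{r-1})\}^T$ for each fixed net point. The required probability is thus at most
$$\sum_\Lambda(5\Lambda\sqrt r)^s(CL)^{rT}(\Lambda R^{r-1})^{-T}.$$
Since $T\ge s+1$, this geometric sum is at most twice its first term. ∎

### A.2. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The Boolean algebra has at most $2^{2^s}$ members. Fix one of them, $G$, and a look-alike $k$ associated with it. Every look-alike $l$ associated with $G$ has $\nu(F_k\triangle F_l)\le4L^4$. Therefore
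$$W_k^\top W_l\ge\|W_k\|^2-4L^4\ge\|W_k\|^2/2.$$
In particular $v_k^\top W_l\ge N^{\zeta/2}/2$, and (2.2) allows at most $2N^{(1-\zeta)/2}$ such $l$. Moreover,
$$\sum_lW_k^\top W_l=\sum_{i\in F_k}n_i^{-1}\le\|W_k\|^2\max_in_i,$$
which allows at most $2\max_in_i$ such $l$. ∎

*Proof of Theorem 1.* **Step 1: separation.** Let $e$ be a nonzero vector supported in $\mathcal M$ with entries in $\{-1,0,1\}$. Apply (A.1) with $x=De$. Then $u$ is supported in $\mathcal M$, so $|W_j^\top u|\le\sqrt s\|u\|$ for every $j$. Choose $j$ with $e_j\ne0$. The equation $d_je_j=u_j-d_jW_j^\top u$ gives
$$1\le(d_0^{-1}+\sqrt s)\|u\|.$$
By (A.2), the variable $e^\top DY_1$ has density at most $C$. There are fewer than $3^s$ choices of $e$. Hence, with probability at least $1-C/L$,
$$|e^\top DY_1|\ge1/L\qquad\text{for all such } e. \tag{A.4}$$
Let $\Omega_N'$ be the intersection of this event with $\Omega_N$.

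**Step 2: the audience step.** Work on $\Omega_N'$. Let $f=ADY_1$ and $B_0=\{i:|\tilde f_i-f_i|\ge1/(4L)\}$. Lemma 1(a) gives $\sum_in_i^{-2}(\tilde f_i-f_i)^2\le CL$. Thus $\nu(B_0)\le CL^3\le L^4$.

If $j\in\mathcal M$, $i\in F_j$ and $i'\notin F_j$, then $|f_i-f_{i'}|\ge1/L$ by (A.4). So $j$ satisfies (2.4) with $B=B_0$, and $\mathcal M\subset\widehat{\mathcal A}$.

Conversely, let a hub $k$ satisfy (2.4) with a set $B$. Two nodes outside $B\cup B_0$ that follow the same portal nodes have $|\tilde f_i-\tilde f_{i'}|<1/(2L)$. They are therefore both in $F_k$ or both outside it. Hence $F_k$ agrees, outside $B\cup B_0$, with a member of the Boolean algebra. This shows $\widehat{\mathcal A}\subset\mathcal M\cup\mathcal K$. Since $d$ is admissible, we obtain $\mathcal M\subset\widehat{\mathcal M}\subset\mathcal M\cup\mathcal K$.

**Step 3: the timing step.** Let $T>s$. There are at most $C|\mathcal K|^s$ sets $U\subset\mathcal M\cup\mathcal K$ with $|U|\le s$ and $U\not\subset\mathcal M$. For each of them, take $r=1$ and some $k_1\in U\setminus\mathcal M$. By (A.3), an admissible $\delta$ with support $U$ has
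$$\|\Psi(\delta)\|\ge|\delta_{k_1}|\,\|W_{k_1}\|\ge N^{\zeta/2}/L.$$
Each $U$ contributes at most $s$ nodes to $\widehat{\mathcal M}$. Lemma 2 therefore gives
$$E\big\{|\widehat{\mathcal M}\setminus\mathcal M|\,\mathbf 1(\Omega_N')\big\}\le C|\mathcal K|^sN^{-\zeta(T-s)/2}L^{2T-s}\le CN^{(s-\zeta T)/2}L^{2T-s},$$
where the last inequality uses Proposition 1. By Markov's inequality, both (2.8) and $|\widehat{\mathcal M}\setminus\mathcal M|\le N^{(s-\zeta T)/2}L^{2T}$ hold with probability tending to one.

For every $T$, Step 2 and Proposition 1 give $|\widehat{\mathcal M}\setminus\mathcal M|\le CN^{(1-\zeta)/2}$. As $\rho=(1-\zeta)/2$ when $T\le s$, (2.7) follows in all cases. If $T>s/\zeta$, then $\rho<0$, and the bound in (2.7) is eventually less than one. ∎

### A.3. Proof of Theorem 2

**Step 1: reduction.** An estimator may ignore periods, and $\rho$ is the same for all $T\le s$. We may therefore assume $T\ge s$. Let $\sigma_\xi^2$ be the variance of an entry of $\Xi$, and define
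$$X_{tk}=Y_{kt}/\sigma_\xi\quad(k\le m),\qquad y_t=\frac{1}{\sigma\sqrt{N-m}}\sum_{i>m}(Y_{it}-Z_{it}^\top\gamma).$$
Then $X\in\mathbb R^{T\times m}$ has i.i.d. standard normal entries, and
$$y=\theta X_{\mathcal M}d_{\mathcal M}+\eta,\qquad \theta=\frac{\sigma_\xi\sqrt{N-m}}{\sigma m}\asymp N^{\zeta/2},$$
where $\eta\sim N(0,I_T)$ and $X,d,\eta$ are independent. By the factorization theorem, $(X,y)$ is sufficient. Randomization cannot increase the probabilities considered, so we take $\widetilde{\mathcal M}$ to be a function of $(X,y)$.

Let $\varphi$ be the $N(0,I_T)$ density. Given $X$ and $\mathcal M=U$, the density of $y$ is
$$p_U(y)=d_0^{-s}\int_{[d_0,2d_0]^s}\varphi(y-\theta X_U\delta)\,d\delta.$$
Write $\Delta_U=\det(X_U^\top X_U)$, and let $E_k$ integrate over the $k$th column of $X$ with $y$ held fixed. Then
$$p_U(y)\le(d_0\theta)^{-s}\Delta_U^{-1/2},\qquad E_k\,p_U(y)\le(d_0\theta)^{-T}\quad\text{for } k\in U. \tag{A.5}$$
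The first bound follows by extending the integral to $\mathbb R^s$. The second holds because $E_k$ turns the integrand into a normal density with covariance $(1+\theta^2\delta_k^2)I_T$.

**Step 2: part (a).** Choose $j$ uniformly from $\mathcal M$. Then $j$ is uniform on $\{1,\dots,m\}$ and independent of $X$. Given $(X,j)$, the density of $y$ is
$$\bar p_j(y)=\binom{m-1}{s-1}^{-1}\sum_{U\ni j}p_U(y).$$
By (A.5), the term $U=\mathcal M$ contributes $O_p(m^{1-s}\theta^{-s})$. Given $(j,\mathcal M,X_{\mathcal M},y)$, the columns outside $\mathcal M$ are still independent standard normal vectors. Every $U\ne\mathcal M$ contains one of them, so the other terms contribute at most $(d_0\theta)^{-T}$ in conditional expectation. Also $\|y\|=O_p(\theta)$.

Fix $\epsilon>0$. It follows that there is a ball $\mathbb B$ of volume at most $C_\epsilon\theta^T$ such that, with probability at least $1-\epsilon$,
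$$y\in\mathbb B\qquad\text{and}\qquad\bar p_j(y)\le z:=C_\epsilon(\theta^{-T}+m^{1-s}\theta^{-s}).$$
For each $(X,y)$ with $|\widetilde{\mathcal M}|\le h_N$, at most $h_N$ values of $j$ lie in $\widetilde{\mathcal M}$. Summing over these values and integrating over $y\in\mathbb B$ gives
$$\bar P(j\in\widetilde{\mathcal M},\,|\widetilde{\mathcal M}|\le h_N)\le\epsilon+\frac{h_Nz\,\mathrm{vol}(\mathbb B)}{m}\le\epsilon+C_\epsilon^2h_N\big(m^{-1}+m^{-s}\theta^{T-s}\big).$$
The last term is $O(h_NN^{-\rho})=o(1)$. The probability in (a) is at most $s$ times the left side, and $\epsilon$ is arbitrary.

**Step 3: part (b).** When $T=s/\zeta$, we have $m^s\theta^{-T}\asymp\theta^{-s}$. Choose $\epsilon>0$ and a ball $\mathbb B$ of volume $C\theta^T$ such that $\bar P(\Delta_{\mathcal M}\ge\epsilon,\ y\in\mathbb B)\ge3/4$. Put $p_U'=p_U\mathbf 1(\Delta_U\ge\epsilon)$ and $q(y)=E_Xp'_U(y)$.

The function $q$ does not depend on $U$. It is the density of the measure $\bar P(\Delta_{\mathcal M}\ge\epsilon,\ y\in\cdot)$. The part of $\mathbb B$ on which $q<1/\{4\,\mathrm{vol}(\mathbb B)\}$ has mass at most $1/4$ under this measure. Hence the event
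$$\mathcal F=\{\Delta_{\mathcal M}\ge\epsilon,\ q(y)\ge c\theta^{-T}\}$$
has probability at least $1/2$.

Condition on $(\mathcal M,X_{\mathcal M},y)$ in $\mathcal F$, and let $H=\sum_{U\cap\mathcal M=\emptyset}p'_U(y)$. Its conditional mean is $\binom{m-s}{s}q(y)\ge c\theta^{-s}$. Of two distinct $s$-sets, each contains a column that the other does not. By (A.5), the conditional second moment of $H$ is therefore at most
$$Cm^s\theta^{-s-T}+Cm^{2s}\theta^{-2T}\le C\theta^{-2s}.$$
The Paley–Zygmund inequality gives $H\ge c\theta^{-s}$ with conditional probability at least $c$. On $\mathcal F$ we also have $p_{\mathcal M}(y)\le C\theta^{-s}$.

Let $\pi_U=p_U/\sum_Vp_V$ be the posterior probability of $U$. Since $\pi_{\mathcal M}\le p_{\mathcal M}/(p_{\mathcal M}+H)$, we obtain
$$c\le E(1-\pi_{\mathcal M})=E\Big(1-\sum_U\pi_U^2\Big)\le2E\big(1-\max_U\pi_U\big)\le2\bar P(\widetilde{\mathcal M}\ne\mathcal M).\qquad∎$$

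### A.4. Proof of Theorem 3

The condition $\alpha<(1-\zeta)/2$ gives $\beta^*>1$. As $s\to\infty$ and $T=O(s)$, factors of the form $2^s$, $N^{O(1)}$ and $(CL)^{O(T)}$ are all $N^{o(s)}$.

*Part (a).* By Lemma 1(b), $\mathcal M\subset\widehat{\mathcal M}^*$ on $\Omega_N$. It remains to exclude, on $\Omega_N$, admissible vectors whose support $U$ has $J=U\setminus\mathcal M\ne\emptyset$. Fix an integer $r>1+2/\zeta$. We divide the sets $U\subset\mathcal H$ with $|U|\le s$ and $J\neq\emptyset$ into two types.

**Type 1.** The set $J$ contains $k_1,\dots,k_r$ with $v_{k_a}^\top v_{k_b}\le1/(2r)$ for $a\ne b$.

The Gram matrix $\Gamma$ of these unit vectors has smallest eigenvalue at least $1/2$. By (A.3), rows $k_1,\dots,k_r$ of $\Psi(\delta)$ form the matrix $\mathrm{diag}(\delta_{k_a}\|W_{k_a}\|)\,\Gamma$. An admissible $\delta$ with support $U$ thus has $\sigma_r(\Psi(\delta))\ge N^{\zeta/2}/(2L)$. There are at most $(N+1)^s$ sets $U$. By Lemma 2, their total probability is at most
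$$N^{s\{1-\zeta(r\beta-1)/2+o(1)\}}\to0.$$

**Type 2.** The set $J$ contains no such $r$ nodes.

Choose a maximal subset of $J$ on which the pairwise products $v_k^\top v_l$ are at most $1/(2r)$, and call its members *centers*. There are fewer than $r$ centers. By maximality, each $l\in J$ has a center $k$ with
$$v_k^\top W_l\ge N^{\zeta/2}/(2r). \tag{A.6}$$
By (2.2), the centers determine a set of at most $2r^2N^{(1-\zeta)/2}$ nodes that contains $J$. The number of Type 2 sets with $|J|=\ell$ is therefore at most
$$2^s(N+1)^r\big(CN^{(1-\zeta)/2}/\ell\big)^\ell.$$

Some center satisfies (A.6) for at least $\ell/r$ members of $J$. Form $\Psi(\delta)$ from this one center. By (A.3), an admissible $\delta$ with support $U$ has $\|\Psi(\delta)\|\ge c(\ell N^\zeta)^{1/2}/L$. Lemma 2, applied with one hub, bounds the total Type 2 probability by
$$N^{o(s)}\sum_{\ell=1}^s\big(CN^{(1-\zeta)/2}/\ell\big)^\ell\,(\ell N^\zeta)^{-(T-s)/2}.$$

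If $\ell\le s/L$, the first factor of the summand is at most $N^\ell\le e^s$. The summand is then at most $N^{-s\{\zeta(\beta-1)/2+o(1)\}}$.

If $\ell>s/L$, then $\ell=N^{\alpha+o(1)}$, and the base of the first factor exceeds one. The summand is then at most
$$N^{\frac s2\{1-\zeta-2\alpha-(\beta-1)(\alpha+\zeta)+o(1)\}}=N^{\frac s2\{1-\alpha-\beta(\alpha+\zeta)+o(1)\}}.$$
Since $\beta>\beta^*>1$, both bounds are at most $N^{-cs}$. This proves (a).

*Part (b).* Adding periods cannot hurt, so we may assume $1<\beta<\beta^*$. The reduction in Appendix A.3 and the bounds (A.5) remain valid.

By Bartlett's decomposition, $\Delta_{\mathcal M}$ is a product of independent chi-squared variables with $T,T-1,\dots,T-s+1$ degrees of freedom. Hence $E\Delta_{\mathcal M}^{-1}\le(T-s-1)^{-s}$. By Markov's inequality, $\Delta_{\mathcal M}\ge(cs)^s$ with probability tending to one. On this event, (A.5) gives $p_{\mathcal M}\le(c\theta\sqrt s)^{-s}$.

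Given $d$, the entries of $y$ are i.i.d. centered normal with variance at most $Cs\theta^2$. So with probability tending to one, $y$ lies in the centered ball of radius $C\theta\sqrt{sT}$. This ball has volume at most $(C\theta\sqrt s)^T$.

For each $(X,y)$, the estimator equals at most one of the $\binom ms\ge(m/s)^s$ possible sets. Integrating over the ball gives
$$\bar P(\widetilde{\mathcal M}=\mathcal M)\le o(1)+(s/m)^sC^T(\theta\sqrt s)^{T-s}=o(1)+N^{\frac s2\{\beta(\alpha+\zeta)-(1-\alpha)+o(1)\}}\to0.\qquad∎$$

### A.5. Proof of Theorem 4

By Theorem 1, we may define $\mathbb X$ with $\mathcal M$ in place of $\widehat{\mathcal M}$. Let $Y_{\mathcal M}$ be the $s\times T$ matrix of portal responses, and let $\Xi_{\mathcal M}$ hold the corresponding rows of $\Xi$. Model (2.1) gives $Y_{\mathcal M}=S_{\mathcal M\mathcal M}^{-1}\Xi_{\mathcal M}$. The matrix $\Xi_{\mathcal M}$ has a fixed law and has rank $s$ almost surely. By (C3), both $\Phi=Y_{\mathcal M}Y_{\mathcal M}^\top$ and $\Phi^{-1}$ are $O_p(1)$.

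Let $W_{\mathcal M}$ hold the portal columns of $W$. The Schur product theorem gives
$$\mathbb X^\top\mathbb X=(W_{\mathcal M}^\top W_{\mathcal M})\circ\Phi\succeq\lambda_{\min}(\Phi)N^\zeta I_s. \tag{A.7}$$
Each row of $\mathbb X$ has squared norm at most $\lambda_{\max}(\Phi)$. Thus $Q=\mathbb X(\mathbb X^\top\mathbb X)^{-1/2}$ has orthonormal columns and largest row norm $O_p(N^{-\zeta/2})$. It is a function of $\Xi_{\mathcal M}$ alone. We have
$$(\mathbb X^\top\mathbb X)^{1/2}(\hat d-d_{\mathcal M})=Q^\top\mathcal E-Q^\top\mathbb Z(\tilde\gamma-\gamma).$$

The columns of $Q$ lie in a nonrandom subspace of dimension at most $sT$. The projection of $\mathbb Z$ on that subspace is $O_p(1)$, so the second term is $o_p(1)$ by Lemma 1(a).

In the first term, replace the $sT$ errors of the portal nodes by independent copies. This changes the term by $o_p(1)$ and makes the error vector independent of $Q$. The Lindeberg–Feller theorem, applied conditionally on $Q$, then gives the limit $N(0,\sigma^2I_s)$.

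Finally, Lemma 1(a) gives $\hat\sigma^2=N^{-1}\|\mathcal E_1\|^2+o_p(1)\to_p\sigma^2$, and the rate follows from (A.7). ∎
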